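\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator{\Sharp}{Sharp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{Query Lower Bounds for Zero-Order Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-order sharpness-aware optimizers, such as ZOSA, try to control the worst loss in a ball around the parameters using loss values alone. However, their analyses do not say how many values this takes. We determine the cost at the minimizer of a convex quadratic in high dimension $d$. For $d^{-1/3}\le\gamma\le1$, evaluating sharpness within a factor $1+\gamma$ takes $\Theta(d\log d/\sqrt\gamma)$ exact loss values. For $2\le\alpha\le c\sqrt d$, a factor $\alpha$ takes $\Theta((d/\alpha^2)\log(d/\alpha^2))$. The lower bounds hold for all randomized adaptive algorithms, even with arbitrary linear measurements of the Hessian. They also hold for minimizing the sharpness-aware objective on a family of smooth bounded losses for which a global minimizer of the loss is known in advance. Finally, with $m\le d^{2-\nu}$ values per round and $d^{-\nu/3}\le\gamma\le1$, for fixed $\nu\in(0,1]$, finding a $(1+\gamma)$-approximate worst perturbation on quadratics takes $\Theta(\lceil d/m\rceil\log d/\sqrt\gamma)$ rounds. In these ranges of $\gamma$, the Lanczos method with finite differences is optimal up to a constant.
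\end{abstract}

\section{Introduction}

Zeroth-order (ZO) methods train a model from forward passes, which makes them useful when backpropagation is unavailable or needs too much memory \citep{malladi}. Sharpness-aware minimization (SAM) \citep{foret} aims at better generalization by replacing a loss $F$ with
\begin{equation}\label{eq:sam}
\Phi_r(\theta)=\max_{\|v\|\le r}F(\theta+v)=F(\theta)+\Sharp_r(\theta).
\end{equation}
The ZOSA optimizer of \citet{fu} combines the two. Each iteration spends one batch of $m+1$ loss values on an ascent step and another on a descent step. The generalization bound stated for ZOSA (Theorem 4.4 there) contains $\Sharp_r$ at the output, and its authors argue that ZOSA approximately minimizes this term.

However, that argument gives neither an approximation factor nor a query budget, so it is unclear how much a better ZO optimizer could gain. At a minimizer the gradient vanishes, and for a quadratic loss the inner maximization in \eqref{eq:sam} is a top-eigenvalue problem. The Lanczos method solves it to relative accuracy $\gamma$ with $O(\log d/\sqrt\gamma)$ Hessian--vector products \citep{kw}. This is optimal among methods that use such products when $d$ is large compared with $1/\gamma$ \citep{ser18}.

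Simulating one product takes $O(d)$ loss values, but the lower bound cannot simply be multiplied by $d$. A ZO method may adapt after every scalar answer, and it never has to complete a product. We prove that this freedom saves at most a constant factor. Our contributions, all for sufficiently large $d$, are the following.
\begin{itemize}
\item We determine the number of loss values needed to evaluate sharpness within a factor $\alpha$ at the minimizer of a convex quadratic. For $1+d^{-1/3}\le\alpha\le c\sqrt d$, it is within absolute constants of
\begin{equation}\label{eq:rate}
q^*(d,\alpha)=\frac d{\alpha^2}\sqrt{\frac{\alpha}{\alpha-1}}\,\log\frac d{\alpha^2}.
\end{equation}
The lower bound allows arbitrary adaptive linear measurements of the Hessian (Theorem 4.2).
\item In the same range of $\alpha$, and for $r\le1/2$, we construct smooth losses with values in $[0,1]$ on which minimizing $\Phi_r$ within a factor $\alpha$ takes $\Theta(q^*)$ values (Theorem 4.3). This limits ZOSA and every other ZO optimizer.
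\item We determine the benefit of batching. With $m\le d^{2-\nu}$ values per round and $d^{-\nu/3}\le\gamma\le1$, for fixed $\nu\in(0,1]$, a $(1+\gamma)$-approximate ascent step at the minimizer of a quadratic takes $\Theta(\lceil d/m\rceil\log d/\sqrt\gamma)$ rounds (Theorem 4.4).
\end{itemize}

\section{Related Works}

The problem lies between ZO optimization and the query complexity of linear algebra.

\textbf{Sharpness and Zero-Order Optimization.} Under regularity conditions, full-batch SAM reduces the top Hessian eigenvalue near a manifold of minimizers \citep{wen}. Gaussian two-point ZO descent instead favors a small Hessian trace on sufficiently smooth convex losses \citep{zhang}. SABO \citep{ye}, exponential tilting \citep{gong} and ZOSA \citep{fu} add explicit sharpness awareness to ZO methods. For ordinary convex minimization from exact values, recent lower bounds exhibit a product of dimension and accuracy factors \citep{dorn,wu}. In particular, \citet{dorn} treat a value of a quadratic as a linear measurement of a Wishart matrix. Those bounds concern locating a minimizer, which costs nothing on our instances.

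\textbf{Matrix--Vector Lower Bounds.} The closest work is that of \citet{ser17,ser18}, who prove that top-eigenvector approximation needs $\Omega(\log d/\sqrt\gamma)$ matrix--vector products when $d\ge\mathrm{poly}(1/\gamma)$. We take from them the spiked Wigner instance, the use of truncation, and the plan of showing that information about the spike grows at most geometrically. \citet{bn} prove a bound of the same order for spectral low-rank approximation. These arguments rely on each query returning a whole product.

\textbf{Scalar and Linear Measurements.} \citet{rwz} study vector--matrix--vector queries, and \citet{nsw} give bounds for testing positive semidefiniteness in that model, up to logarithmic factors. Non-adaptive approximation of the operator norm within a large factor $\alpha$ takes $\Theta(d^2/\alpha^4)$ linear measurements \citep{an,lw}. Our upper bound for large $\alpha$ runs Lanczos on the bilinear sketch used there. For the related task of recovering a planted low-rank matrix with $m$ measurements per round, \citet{kacham} prove that $\Omega(\log(d^2/m)/\log\log d)$ rounds are needed.

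We know of no earlier lower bound for the top eigenvalue from adaptive exact scalar queries that exceeds order $d$ at constant accuracy. Ours obtains the factors $d$, $\log d$ and $\gamma^{-1/2}$ together. One product consists of $d$ linear measurements, so it also implies the $\Omega(\log d/\sqrt\gamma)$ matrix--vector bound in our range. The upper bounds are direct applications of known methods.

\section{Methodology}\label{sec3}

We first define the tasks (Section \ref{s31}) and the hard instance (Section \ref{s32}). We then state the properties of adaptive measurements on which the lower bounds rest (Section \ref{s33}).

\subsection{Preliminaries}\label{s31}

For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Let $\cH_d$ be the set of symmetric $d\times d$ matrices with $0\preceq H\preceq I$, and let $F_H(z)=z^\top Hz$. The origin minimizes $F_H$, and $\Sharp_r(0)=r^2\|H\|$.

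For the outer minimization we join two such losses. Fix a smooth nondecreasing $\psi:\R\to(-\infty,1]$ that is the identity on $(-\infty,1/2]$ and constant on $[1,\infty)$. Fix a smooth $\omega:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $H_+,H_-\in\cH_d$ and $\theta=(s,z)\in\R\times\R^d$, put
\begin{equation}\label{eq:valley}
F(s,z)=\omega(s)\psi(z^\top H_+z)+\omega(-s)\psi(z^\top H_-z)+\bigl(1-\omega(s)-\omega(-s)\bigr)\psi(\|z\|^2).
\end{equation}
This loss takes values in $[0,1]$ and vanishes on the line $z=0$. Its gradient and Hessian are bounded by absolute constants, because $\|Hz\|^2\le z^\top Hz$ for $H\in\cH_d$. It therefore meets the smoothness and boundedness assumptions of \citet{fu}, with no minibatch noise.

\textbf{Three Tasks.} Fix $r>0$ and $\alpha=1+\gamma>1$.
\begin{itemize}
\item \emph{Evaluation:} from values of $F_H$, output a number in $[\Sharp_r(0)/\alpha,\ \Sharp_r(0)]$.
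\item \emph{Ascent:} from values of $F_H$, output $v$ with $\|v\|\le r$ and $F_H(v)\ge\Sharp_r(0)/\alpha$.
\item \emph{Minimization:} from values of the loss \eqref{eq:valley}, output $\hat\theta$ with $\Phi_r(\hat\theta)\le\alpha\min_\theta\Phi_r(\theta)$.
\end{itemize}
Algorithms are measurable and may be randomized and adaptive. They know everything except the matrices, receive exact answers, and have a fixed query budget. They must succeed with probability at least $2/3$ on every instance. A \emph{linear measurement} of $H$ returns $\langle Q,H\rangle$ for a chosen symmetric $Q$. A value of $F_H$ is the special case $Q=zz^\top$.

\subsection{Motivation of the Hard Instance}\label{s32}

We hide one sharp direction just above a bulk of random curvature. Let $G$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product, and let $W=\sqrt{2/d}\,G$. Let $x\sim\mathcal N(0,I_d)$ be independent of $G$. For $\lambda=1+\delta>1$, define the null and spiked instances
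\begin{equation}\label{eq:model}
A_0=W,\qquad A_1=W+\frac\lambda d(xx^\top-I),\qquad H_i=\frac{A_i+3I}{2\lambda+6}.
\end{equation}
The following is a standard fact about this model.

\textbf{Property 3.1} (Separation of Sharpness).
Let $1+d^{-1/6}\le\lambda\le\sqrt d$ and $\kappa=5+d^{-2/5}$. With probability $1-o(1)$ as $d\to\infty$, uniformly in $\lambda$, we have $H_0,H_1\in\cH_d$ and
\[
\|A_0+3I\|\le\kappa,\qquad \|A_1+3I\|\ge\kappa\Bigl(1+\frac{\delta^2}{6\lambda}\Bigr).
\]
Appendix \ref{a1} gives a proof. On inputs outside $\cH_d$, we let an algorithm stop with an arbitrary output if it becomes undefined or exhausts its budget.

Fix the random seed of an algorithm that makes $q\le d(d+1)/2$ measurements. Measuring $H_i$ is equivalent to measuring $\sqrt{d/2}\,A_i$. By Gram--Schmidt we may assume that the measurement matrices $Q_1,\dots,Q_q$ are orthonormal. A redundant or missing measurement is replaced by any new orthonormal one. This preserves any division into rounds. Each $Q_s$ is a function of the earlier answers $y_{<s}$. By rotation invariance of $G$, the answers are
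\begin{equation}\label{eq:channel}
y_s=\xi_s\quad\text{under }A_0,\qquad y_s=\beta h_s+\xi_s\quad\text{under }A_1,
\end{equation}
where $\beta=\lambda/\sqrt{2d}$, $h_s=\langle Q_s,xx^\top-I\rangle$, and the $\xi_s$ are i.i.d.\ standard normal variables independent of $x$. Write $P_0$ and $P_1$ for the two laws of $(x,y)$. Under $P_0$, the vector $x$ is independent of $y$.

\subsection{Understanding Adaptive Measurements}\label{s33}

Define the \emph{signal energy} and the \emph{coverage matrix} after $t$ measurements by
\[
\cE_t=\beta^2\sum_{s\le t}h_s^2,\qquad \Sigma_t=\frac2{d+1}\sum_{s\le t}Q_s^2.
\]
The squares of the matrices in a complete orthonormal basis sum to $\E G^2=\frac{d+1}2I$. Hence
\begin{equation}\label{eq:cover}
0=\Sigma_0\preceq\Sigma_1\preceq\dots\preceq\Sigma_q\preceq I,\qquad \Tr\Sigma_t=\frac{2t}{d+1}.
\end{equation}
For a unit vector $v$, the number $v^\top\Sigma_tv$ is the fraction of the variance of $Wv$ that the answers have removed. Thus $\Sigma_t$ records partly computed matrix--vector products. It also nearly determines the energy.

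\textbf{Property 3.2} (The Energy Is Almost Quadratic).
Let $\Lambda=\lambda^2(1+1/d)$. For fixed orthonormal $Q_1,\dots,Q_t$,
\[
\cE_t=\Lambda\,x^\top\Sigma_tx-2\beta^2t+\beta^2R_t(x),
\]
where, for $x\sim\mathcal N(0,I_d)$ and every $p\ge2$,
\[
\|R_t\|_{L^p}\le C\bigl(p\sqrt t+p^{3/2}\sqrt{\min\{t,d\}}+p^2\bigr).
\]
See Appendix \ref{a2}. The next property says that a small increase of coverage is controlled by the directions that are only partly covered at its start or end. The matrices need not commute.

\textbf{Property 3.3} (Partial Coverage Controls Progress).
If $0\preceq\Sigma\preceq\Sigma'\preceq I$ and $\|\Sigma'-\Sigma\|\le1/2$, then
\[
\Sigma'-\Sigma\preceq4(\Sigma-\Sigma^2)+4(\Sigma'-\Sigma'^2).
\]
See Appendix \ref{a3}.

Under $P_1$ the measurements depend on $x$, so Property 3.2 cannot be applied directly. We therefore switch the signal off once its energy passes a threshold $K$. Let $\tP$, with expectation $\tE$, be the law of $(x,y)$ when
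\[
y_s=\mu_s+\xi_s,\qquad \mu_s=\beta h_s\mathbf 1\{\cE_s\le K\}.
\]
Here $\mu_s$ is a function of $(x,y_{<s})$, and $\sum_{s\le t}\mu_s^2\le\min\{K,\cE_t\}$. For a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{eq:zeta}
V_t=\tE[x^\top\Sigma_tx],\qquad
\zeta=C_0\beta^2\bigl(K\sqrt q+K^{3/2}\sqrt{\min\{q,d\}}+K^2\bigr).
\end{equation}

\textbf{Property 3.4} (Information in the Truncated Model).
Let $K\ge\max\{2,\log q\}$ and $0\le t\le q$.
\begin{enumerate}
\item[(a)] Every function $f(x,y)$ satisfies $\|f\|_{L^2(\tP)}\le\sqrt e\,\|f\|_{L^{2K}(P_0)}$. Moreover, $\tE\cE_t\le\Lambda V_t+\zeta$.
\item[(b)] If $B$ is a function of $y_{\le t}$ with $0\preceq B\preceq I$, and $0<\tau<1$, then
\[
\tau\,\tE[x^\top Bx]\le\Lambda V_t+\zeta+\log\frac1{1-\tau}\cdot\tE\Tr B.
\]
\item[(c)] The total variation distance between $P_1$ and $\tP$ is at most $\tE\cE_q/K$. The distance between the laws of $y$ under $\tP$ and $P_0$ is at most $4\beta K$.
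\end{enumerate}
See Appendix \ref{a4}.

These properties explain the rate. When $\lambda=1+\delta$ is close to one, part (b) with $B=\Sigma_t$ has very little slack. Up to additive errors, the partly covered directions can therefore carry only an $O(\delta)$ fraction of $V_t$. By Property 3.3, another $d/4$ measurements then multiply $V_t$ by at most $1+O(\delta)$. Detection requires the energy to grow by a power of $d$, which takes order $d\log d/\delta$ measurements. Finally, the relative gap in sharpness is of order $\delta^2$.

\section{Analysis}\label{sec4}

\subsection{Query Complexity of Sharpness}

We begin with the testing bound behind the query lower bounds.

\textbf{Theorem 4.1 (Indistinguishability).}
For every $\eta>0$ there is $N_\eta$ with the following property. Suppose that $N=d/\lambda^2\ge N_\eta$ and that either
\begin{enumerate}
\item[(i)] $q\le N\log N/40$, or
\item[(ii)] $d^{-1/6}\le\delta\le1/100$ and $q\le10^{-4}\,d\log d/\delta$.
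\end{enumerate}
Then, for every randomized adaptive algorithm making $q$ linear measurements, the laws of its output on $A_0$ and $A_1$ are within total variation distance $\eta$.

The proof is in Appendix \ref{b1}. Algorithm \ref{alg} supplies the matching upper bound in the next theorem.

\begin{algorithm}[t]
\caption{Sharpness evaluation from loss values}\label{alg}
\begin{algorithmic}[1]
\Require Values of $F_H$, radius $r$, factor $\alpha$
\State Obtain any required number $u^\top Hv$ as $\frac14\bigl(F_H(u+v)-F_H(u-v)\bigr)$
\If{$\alpha\le36$}
\State Run $\lceil C\sqrt{\alpha/(\alpha-1)}\log d\rceil$ Lanczos steps on $H$ from a random start
\State \Return $r^2v^\top Hv$ and the perturbation $rv$, where $v$ is the top unit Ritz vector
\Else
\State Set $n=\lceil36^2d/\alpha^2\rceil$ and draw independent standard Gaussian $G_1,G_2\in\R^{n\times d}$
\State With $M=G_1HG_2^\top$ kept implicit, run $\lceil C\log n\rceil$ Lanczos steps on $M^\top M$ from a random start
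\State \Return $r^2\hat\sigma/(9\sqrt{nd})$, where $\hat\sigma^2$ is the top Ritz value
\EndIf
\end{algorithmic}
\end{algorithm}

\textbf{Theorem 4.2 (Cost of Evaluating Sharpness).}
There are absolute constants $c,C,N_0>0$ such that the following holds whenever $\alpha\ge1+d^{-1/3}$ and $d/\alpha^2\ge N_0$. Evaluation requires at least $c\,q^*(d,\alpha)$ queries, even if arbitrary linear measurements are allowed. It can be done with $C\,q^*(d,\alpha)$ loss values. If $\alpha\le2$, both statements also hold for ascent.

\textbf{Remarks.} With a budget of $C\le q\le d$ values, the best achievable factor for evaluation is therefore $\Theta(\sqrt{d\log q/q})$. The theorem also separates the two measures of flatness used by \citet{fu}. For a Rademacher vector $u$, the value $F_H(u)$ has mean $\Tr H$ and variance at most $2(\Tr H)^2$ \citep{hutch}. Within a factor two, the Hessian trace thus costs $O(1)$ values, whereas $\Sharp_r$ costs $\Theta(d\log d)$. The proof is in Appendix \ref{b2}.

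\subsection{Limits of Sharpness-Aware Optimizers}

An optimizer might hope to reach a flat minimum without estimating its sharpness. In the worst case this is no cheaper.

\textbf{Theorem 4.3 (Cost of Sharpness-Aware Minimization).}
Under the conditions of Theorem 4.2, and for $0<r\le1/2$, the number of loss values needed for minimization on the family \eqref{eq:valley} lies between $c\,q^*(d,\alpha)$ and $C\,q^*(d,\alpha)$.

\textbf{Remark.} An iteration of ZOSA uses $2(m+1)$ values. To guarantee a factor $1+\gamma$ on \eqref{eq:sam}, with $d^{-1/3}\le\gamma\le1$, it therefore needs $\Omega(d\log d/(m\sqrt\gamma))$ iterations. No choice of step sizes, perturbation law, normalization or memory avoids this. We do not claim that ZOSA attains the bound. The proof is in Appendix \ref{b3}.

ZOSA evaluates its perturbations in parallel, so the number of batches matters as well. A \emph{round} consists of at most $m$ queries chosen from the answers of earlier rounds.

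\textbf{Theorem 4.4 (Rounds of a Batched Ascent Step).}
For every $\nu\in(0,1]$ there are $c_\nu,d_\nu>0$ such that the following holds. Let $d\ge d_\nu$, $1\le m\le d^{2-\nu}$ and $d^{-\nu/3}\le\gamma\le1$. The least number $J$ of rounds needed for ascent with factor $1+\gamma$ satisfies
\[
c_\nu\Bigl\lceil\frac dm\Bigr\rceil\frac{\log d}{\sqrt\gamma}\ \le\ J\ \le\ C\Bigl\lceil\frac dm\Bigr\rceil\frac{\log d}{\sqrt\gamma}.
\]
The lower bound allows linear measurements, and the upper bound uses only loss values.

\textbf{Remark.} Batching gives a linear speedup until $m$ reaches $d$. Increasing $m$ from $d$ to $d^{2-\nu}$ gains only a constant factor. Compared with the recovery bound of \citet{kacham}, the lower bound has no $\log\log d$ loss and has the optimal dependence on accuracy. The proof is in Appendix \ref{b4}.

\section{Conclusion}

We determined the number of loss values needed to evaluate sharpness at the minimizer of a high-dimensional convex quadratic, for factors from $1+d^{-1/3}$ to $c\sqrt d$. The same number is necessary for sharpness-aware minimization of smooth bounded losses. The results are worst-case bounds, and the matching upper bounds are proved only for the two families in Section \ref{s31}. Hessians of low effective rank may be cheaper, and we leave open the exact cost when $\gamma<d^{-1/3}$.

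\appendix
\section{Additional Material for Section \ref{sec3}}

\subsection{Proof of Property 3.1}\label{a1}

The matrix $W$ has off-diagonal variance $1/d$ and diagonal variance $2/d$. It satisfies $\Pr(\|W\|>2+t)\le2e^{-dt^2/4}$ for $t>0$ \citep{ds}. Hence, with probability $1-o(1)$,
\[
\|W\|\le2+d^{-2/5},\qquad \bigl|\|x\|^2/d-1\bigr|\le C\sqrt{\log d/d}.
\]
For large $d$ this gives $-3I\preceq A_i\preceq(2\lambda+3)I$, so $H_i\in\cH_d$. It also gives $\|A_0+3I\|\le\kappa$.

For $A_1$, rotate $x$ onto the first coordinate axis. By an orthogonal conjugation that fixes this axis, $W$ becomes tridiagonal, with diagonal entries distributed as $\mathcal N(0,2/d)$ and $i$th off-diagonal entry distributed as $\chi_{d-i}/\sqrt d$ \citep{de}. Let $k=\lfloor\sqrt d\rfloor$. Let $L$ be the $k\times k$ matrix with $L_{11}=\lambda$, ones next to the diagonal, and zeros elsewhere. By Gaussian concentration and a union bound, the leading $k\times k$ block of the conjugated $A_1$ is within $C\lambda\sqrt{\log d/d}$ of $L$ in operator norm, with probability $1-o(1)$.

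The vector $v_i=\lambda^{1-i}$, $1\le i\le k$, has $\|v\|\ge1$ and
\[
v^\top Lv=(\lambda+\lambda^{-1})\|v\|^2-\lambda^{1-2k}.
\]
Put $\Delta=\delta^2/\lambda$, so that $\lambda+\lambda^{-1}=2+\Delta$. Since $\lambda^{-2k}\le e^{-cd^{1/3}}$, for large $d$ we obtain
\[
\|A_1+3I\|\ge5+\Delta-\lambda d^{-2/5}.
\]
Finally, $\lambda d^{-2/5}/\Delta=(1+1/\delta)^2d^{-2/5}\le4d^{-1/15}$. The lower bound is thus $5+(1-o(1))\Delta$, whereas $\kappa(1+\Delta/6)=5+(5/6+o(1))\Delta$. \qed

\subsection{Proof of Property 3.2}\label{a2}

Let $\mathsf T$ be a tensor of order $j$ and $\mathcal J$ a partition of $\{1,\dots,j\}$. Define $\|\mathsf T\|_{\mathcal J}$ as the largest contraction of $\mathsf T$ with tensors of Frobenius norm one, one for each block of $\mathcal J$. We use the moment bound of \citet{latala} in the form of \citet[Theorem 1.3]{aw}: for a polynomial $f$ of degree at most four, standard Gaussian $x$, and $p\ge2$,
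\begin{equation}\label{eq:latala}
\|f(x)-\E f(x)\|_{L^p}\le C\sum_{j=1}^4\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\E\nabla^jf(x)\|_{\mathcal J}.
\end{equation}

Let $S=\sum_{s\le t}Q_s^2$ and define
\[
R_t(x)=\sum_{s\le t}h_s^2-4x^\top Sx+2t.
\]
The stated identity follows from $4\beta^2S=\Lambda\Sigma_t$. We have $\E h_s^2=2$ and $\Tr S=t$, so $\E R_t=0$. The polynomial $R_t$ is even, so its first and third derivatives have mean zero. Also
\[
\E\nabla^2(h_s^2)=\E[8Q_sxx^\top Q_s+4h_sQ_s]=8Q_s^2,
\]
so $\E\nabla^2R_t=0$. Only $j=4$ remains in \eqref{eq:latala}, and
\[
(\nabla^4R_t)_{ijkl}=8(\mathsf T_{ijkl}+\mathsf T_{ikjl}+\mathsf T_{iljk}),\qquad
\mathsf T_{ijkl}=\sum_{s\le t}(Q_s)_{ij}(Q_s)_{kl}.
\]
The sum over partitions is invariant under permuting indices, so it suffices to bound the norms of $\mathsf T$.

As an operator on $d\times d$ matrices, $\mathsf T$ is an orthogonal projection of rank $t$. Its Frobenius norm $\sqrt t$ bounds every partition norm. The four-block norm is at most $1$, because a projection is a contraction. A three-block partition has two singletons. Contracting these with unit vectors leaves a $d\times d$ matrix of operator norm at most $1$, by the four-block bound, and hence of Frobenius norm at most $\sqrt d$. So three-block norms are at most $\sqrt{\min\{t,d\}}$. Substitution in \eqref{eq:latala} finishes the proof. \qed

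\subsection{Proof of Property 3.3}\label{a3}

Write $g(X)=X-X^2$, so that $g(X)=g(I-X)$. Put $X=\Sigma$, $Y=I-\Sigma'$ and $D=\Sigma'-\Sigma$. These matrices are positive semidefinite and sum to $I$. Expanding gives
\[
2g(\Sigma)+2g(\Sigma')-g(D)=2g(X)+2g(Y)-g(X+Y)=X+Y-(X-Y)^2.
\]
For any $v$ and any unit vector $u$, two applications of Cauchy--Schwarz and $X+Y\preceq I$ give
\[
|u^\top(X-Y)v|\le\sqrt{u^\top Xu}\sqrt{v^\top Xv}+\sqrt{u^\top Yu}\sqrt{v^\top Yv}\le\sqrt{v^\top(X+Y)v}.
\]
Thus $(X-Y)^2\preceq X+Y$, and $g(D)\preceq2g(\Sigma)+2g(\Sigma')$. Since $0\preceq D\preceq I/2$, we also have $D\preceq2g(D)$. \qed

\subsection{Proof of Property 3.4}\label{a4}

Write $\E_0$ for expectation under $P_0$.

\textbf{Part (a).} The density of $\tP$ with respect to $P_0$ is $Z=\exp\sum_s(\mu_sy_s-\mu_s^2/2)$. We have
\[
Z^2=\exp\Bigl(\sum_s(2\mu_sy_s-2\mu_s^2)\Bigr)\exp\Bigl(\sum_s\mu_s^2\Bigr).
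\]
The first factor has $P_0$-mean one, because $\mu_s$ is a function of $(x,y_{<s})$. The second is at most $e^K$. Cauchy--Schwarz now gives $\tE|f|^K\le e^{K/2}(\E_0|f|^{2K})^{1/2}$. Take $K$th roots and use $K\ge2$.

Under $P_0$ and conditionally on $y$, the $Q_s$ are fixed and $x$ is standard Gaussian. Property 3.2 with $p=2K$ therefore gives $\beta^2\tE|R_t|\le\zeta$, and so $\tE\cE_t\le\Lambda V_t+\zeta$.

\textbf{Part (b).} The relative entropy of the law of $(x,y_{\le t})$ under $\tP$ with respect to its law under $P_0$ is $\frac12\tE\sum_{s\le t}\mu_s^2\le\frac12\tE\cE_t$. The function
\[
f=\frac\tau2x^\top Bx+\frac12\log\det(I-\tau B)
\]
depends only on $(x,y_{\le t})$. Integrating over $x$ first shows that $\E_0e^f=1$. The variational inequality for relative entropy gives $\tE f\le\frac12\tE\cE_t$. By convexity, $-\log(1-\tau a)\le a\log\frac1{1-\tau}$ for $a\in[0,1]$. Apply this to the eigenvalues of $B$ and use part (a).

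\textbf{Part (c).} Generate $P_1$ and $\tP$ from the same $x$ and $\xi$. The two runs agree whenever $\cE_q\le K$ in the truncated run. Markov's inequality gives the first claim.

For the second, let $\iota_s=\mathbf 1\{\cE_s\le K\}$ and $\hat h_s=\tE[h_s\iota_s\mid y_{\le s}]$. Given $y_{<s}$, the density of $y_s$ with respect to $\mathcal N(0,1)$ is
\[
\varrho(u)=\tE\bigl[e^{\mu_su-\mu_s^2/2}\mid y_{<s}\bigr].
\]
As $\mu_s$ is bounded, we may differentiate, and Bayes' rule gives $(\log\varrho)'(y_s)=\beta\hat h_s$. The Gaussian logarithmic Sobolev inequality \citep{gross} states that a law with density $\varrho$ with respect to $\mathcal N(0,1)$ has relative entropy at most half the mean of $((\log\varrho)')^2$ under that law. By the chain rule, the laws of $y$ satisfy
\begin{equation}\label{eq:kl}
\KL(\tP_y\,\|\,P_{0,y})\le\frac{\beta^2}2\Gamma,\qquad \Gamma=\tE\sum_{s\le q}\hat h_s^2<\infty.
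\end{equation}

Let $M_t=\sum_{s\le t}\hat h_sQ_s$, which is a function of $y$. Orthonormality gives $\|M_t\|_F^2\le\sum_{s\le q}\hat h_s^2$. With the convention $0/0=0$, put
\[
f=\max_{1\le t\le q}\frac{|\langle M_t,xx^\top-I\rangle|}{\|M_t\|_F}.
\]
The indicators $\iota_s$ are nonincreasing in $s$. Hence $\sum_s\hat h_sh_s\iota_s=\langle M_t,xx^\top-I\rangle$ for some random $t\in\{0,\dots,q\}$. By the tower property and Cauchy--Schwarz,
\[
\Gamma=\tE\sum_s\hat h_sh_s\iota_s\le\tE\Bigl[f\Bigl(\sum_s\hat h_s^2\Bigr)^{1/2}\Bigr]\le\|f\|_{L^2(\tP)}\sqrt\Gamma.
\]
For a fixed symmetric $M$ with $\|M\|_F=1$, the quadratic $\langle M,xx^\top-I\rangle$ has $L^2$ norm $\sqrt2$. By Gaussian hypercontractivity its $L^p$ norm is at most $\sqrt2(p-1)$ for $p\ge2$. Conditioning on $y$ gives $\|f\|_{L^{2K}(P_0)}\le q^{1/(2K)}\,2\sqrt2K$. Part (a) and $K\ge\log q$ now yield $\sqrt\Gamma\le2\sqrt2\,eK\le8K$. Pinsker's inequality and \eqref{eq:kl} bound the total variation distance by $4\beta K$. \qed

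\section{Additional Material for Section \ref{sec4}}

\subsection{Proof of Theorem 4.1}\label{b1}

It suffices to prove a bound that is uniform over the algorithm's seed, and we may assume $q\ge1$. In both cases $q\le d(d+1)/2$ for large $N$. By Property 3.4(c), the distance between the laws of the answers is at most
\begin{equation}\label{eq:tv}
\tE\cE_q/K+4\beta K.
\end{equation}
We show that this tends to zero uniformly as $N\to\infty$. Both choices of $K$ below satisfy $K\ge\max\{2,\log q\}$ for large $N$.

\textbf{Case (i).} Take $K=N^{1/5}$. Since $\beta^2=1/(2N)$, we have $\zeta\le CK^2\sqrt q/N\le1$ for large $N$. The matrix $B=Q_t^2$ is a function of $y_{<t}$, is positive semidefinite, and has trace one. Property 3.4(b) at time $t-1$, with $\tau=1/2$, gives
\[
\Lambda V_t-\Lambda V_{t-1}=4\beta^2\,\tE[x^\top Q_t^2x]\le\frac4N(\Lambda V_{t-1}+2).
\]
Therefore $\tE\cE_q\le\Lambda V_q+2\le2e^{4q/N}\le2N^{1/10}$. So \eqref{eq:tv} is $O(N^{-1/10})$.

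\textbf{A common estimate.} The following bounds are used in case (ii) and in Appendix \ref{b4}. Suppose that $1+1/d\le\lambda\le20$ and $\max\{2,\log q\}\le K\le d$. Then $\Lambda\le\lambda^3$. Let $B$ be a function of $y_{\le t}$ with $0\preceq B\preceq I$ and $\Tr B\le4q/d$. Property 3.4(b) with $\tau=1/\lambda$ gives
\begin{equation}\label{eq:step}
\tE[x^\top Bx]\le\lambda^4V_t+b,\qquad b=\lambda\Bigl(\zeta+\frac{4q}d\log\Bigl(1+\frac1\delta\Bigr)\Bigr).
\end{equation}
By \eqref{eq:zeta},
\begin{equation}\label{eq:b}
\frac b{\delta K}\le C\Bigl(\frac{\sqrt q}{\delta d}+\frac1\delta\sqrt{\frac Kd}+\frac{q\log d}{\delta dK}\Bigr).
\end{equation}

\textbf{Case (ii).} Take $K=d^{2/5}$ and put $U_t=\tE[x^\top(\Sigma_t-\Sigma_t^2)x]$. By \eqref{eq:cover}, the matrix $B=2\Sigma_t-\Sigma_t^2$ is admissible in \eqref{eq:step}. Hence $V_t+U_t\le\lambda^4V_t+b$. Since $\lambda^4\le1+5\delta$,
\[
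U_t\le5\delta V_t+b\qquad(0\le t\le q).
\]
Let $t\le t'\le q$ with $t'-t\le(d+1)/4$. Then $\|\Sigma_{t'}-\Sigma_t\|\le\Tr(\Sigma_{t'}-\Sigma_t)\le1/2$. Property 3.3 and $V_t\le V_{t'}$ give
\[
V_{t'}-V_t\le4(U_t+U_{t'})\le40\delta V_{t'}+8b.
\]
Rearranging and using $40\delta\le2/5$, we obtain
\[
V_{t'}+\frac b{5\delta}\le\frac1{1-40\delta}\Bigl(V_t+\frac b{5\delta}\Bigr)\le e^{80\delta}\Bigl(V_t+\frac b{5\delta}\Bigr).
\]
For large $d$, at most $5q/d+1$ such steps lead from $0$ to $q$. Since $V_0=0$ and $\zeta\le b$, Property 3.4(a) yields
\[
\tE\cE_q\le C\,\frac b\delta\,e^{400\delta q/d}\le C\,\frac b\delta\,d^{1/25}.
\]
We have $\delta\ge d^{-1/6}$ and $q\le d^{7/6}\log d$. The three terms in \eqref{eq:b} are therefore at most $d^{-1/4}\sqrt{\log d}$, $d^{-2/15}$ and $d^{-1/15}\log^2d$. Thus $\tE\cE_q/K\to0$. Also $\beta K\le d^{-1/10}$, so \eqref{eq:tv} tends to zero. \qed

\subsection{Proof of Theorem 4.2}\label{b2}

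\textbf{Lower bound.} Choose $\delta>0$ so that $\delta^2/(1+\delta)=7\gamma$. Then
\begin{equation}\label{eq:choice}
\sqrt{7\gamma}\le\delta\le7\gamma+\sqrt{7\gamma},\qquad \lambda\le10\alpha,\qquad \delta\le10\sqrt\gamma\ \text{ if }\gamma\le1.
\end{equation}
In particular, $\delta\ge d^{-1/6}$ and $N=d/\lambda^2\ge d/(100\alpha^2)$. For large $N_0$, Property 3.1 shows that, with probability at least $0.99$, both matrices lie in $\cH_d$ and
\begin{equation}\label{eq:sep}
\|H_0\|\le\kappa',\qquad \|H_1\|\ge\bigl(1+\tfrac76\gamma\bigr)\kappa'>\alpha\kappa',\qquad\text{where }\kappa'=\frac{\kappa}{2\lambda+6}.
\end{equation}

If $\delta\le1/100$, then $\gamma\le1$ and $q^*\le d\log d/\sqrt\gamma\le10\,d\log d/\delta$. If $\delta>1/100$, then $\gamma$ is bounded below by an absolute constant, so $q^*\le CN\log N$. In either case, for small $c$ and large $N_0$, Theorem 4.1 applies with $\eta=0.01$ to every $q\le cq^*$.

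A correct evaluation algorithm outputs a number above $r^2\kappa'$ with probability at most $1/3+0.01$ on $H_0$, and at least $2/3-0.01$ on $H_1$. It must therefore make more than $cq^*$ measurements. An ascent algorithm becomes an evaluation algorithm after one more query, at its output. So the same bound holds for ascent, with a smaller $c$.

\textbf{Upper bound.} We use the following result of \citet{kw}. Let an $n\times n$ matrix be positive semidefinite, with $n\ge2$, and let $0<\varepsilon<1$. From a uniformly random unit start, $O(\log n/\sqrt\varepsilon)$ Lanczos steps give, with probability at least $0.9$, a unit vector whose Rayleigh quotient is at least $1-\varepsilon$ times the top eigenvalue. Each step uses one matrix--vector product.

For $\alpha\le36$, take $\varepsilon=1-1/\alpha$. A product with $H$ costs $2d$ values. Algorithm \ref{alg} thus solves evaluation and ascent with $O(q^*)$ values.

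For $\alpha>36$ we have $N_0\le n\le d$. We claim that, with probability at least $0.9$,
\begin{equation}\label{eq:sketch}
\tfrac12n\|H\|\le\|M\|\le9\sqrt{nd}\,\|H\|.
\end{equation}
If $v$ is a top unit eigenvector of $H$, then $\|HG_2^\top\|\ge\|H\|\|G_2v\|$. If $u$ is a top unit left singular vector of $HG_2^\top$, then $\|M\|\ge\|HG_2^\top\|\|G_1u\|$. Both $\|G_2v\|$ and $\|G_1u\|$ have law $\chi_n$, so they exceed $\sqrt{n/2}$ with probability $1-o(1)$ as $n\to\infty$. For the upper bound, the range of $HG_2^\top$ is independent of $G_1$ and has dimension at most $n$. With probability $1-o(1)$, the restriction of $G_1$ to it has norm at most $3\sqrt n$, and $\|G_2\|\le3\sqrt d$ \citep{ds}. This proves \eqref{eq:sketch}.

Each coordinate of a product with $M$ or $M^\top$ is one bilinear form in $H$. A product with $M^\top M$ therefore costs $4n$ values. With $O(n\log n)=O(q^*)$ values, Lanczos gives $\|M\|/2\le\hat\sigma\le\|M\|$ with probability at least $0.9$. By \eqref{eq:sketch}, the output then lies between $\frac1{36}\sqrt{n/d}\,r^2\|H\|\ge r^2\|H\|/\alpha$ and $r^2\|H\|$. \qed

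\subsection{Proof of Theorem 4.3}\label{b3}

For $s\ge0$ we have $F(s,z)\ge\psi(z^\top H_+z)$, because $H_+\preceq I$. Choose a top unit eigenvector $v$ of $H_+$ with $v^\top z\ge0$. Then $(z+rv)^\top H_+(z+rv)\ge r^2\|H_+\|$. Since $r^2\le1/2$, this argument and its mirror image give
\begin{equation}\label{eq:sides}
\Phi_r(s,z)\ge r^2\|H_+\|\quad(s\ge0),\qquad \Phi_r(s,z)\ge r^2\|H_-\|\quad(s\le0).
\end{equation}
Equality holds at $(2,0)$ and $(-2,0)$, respectively. Hence $\min\Phi_r=r^2\min\{\|H_+\|,\|H_-\|\}$.

\textbf{Lower bound.} Choose $\lambda$, $c$ and $N_0$ as in Appendix \ref{b2}. Suppose that an algorithm uses at most $cq^*$ values and outputs $(\hat s,\hat z)$. Run it with $H_+$ and $H_-$ independent copies of $H_0$. One of the events $\hat s\ge0$ and $\hat s\le0$ has probability at least $1/2$. By symmetry, suppose it is the first.

Now replace $H_+$ by an independent copy of $H_1$. Regard $H_-$ as part of the algorithm's seed. Each value of $F$ can then be computed from one linear measurement of $H_+$. By Theorem 4.1, the event $\hat s\ge0$ still has probability at least $0.49$. By \eqref{eq:sep}, with probability at least $0.98$ both matrices lie in $\cH_d$ and $\|H_+\|>\alpha\|H_-\|$. When both events occur, \eqref{eq:sides} shows that the algorithm fails. So it fails with probability at least $0.47>1/3$ on some admissible instance.

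\textbf{Upper bound.} For $\|z\|\le1/2$ we have $F(\pm2,z)=F_{H_\pm}(z)$. By homogeneity, one query therefore gives any value of $F_{H_\pm}$. Run Algorithm \ref{alg} on each matrix a constant number of times and take medians, so that each estimate is correct with probability at least $5/6$. Output the point $(\pm2,0)$ with the smaller estimate. If both estimates are correct, its objective is at most $\alpha$ times the smaller estimate, which is at most $\alpha\min\Phi_r$. \qed

\subsection{Proof of Theorem 4.4}\label{b4}

The $2d$ values for one product with $H$ can be requested together, in $\lceil2d/m\rceil$ rounds. Lanczos thus gives the upper bound. Theorem 4.2 gives $mJ\ge c\,d\log d/\sqrt\gamma$. It remains to prove $J\ge c_\nu\log d/\sqrt\gamma$.

Choose $\delta$ as in Appendix \ref{b2}. By \eqref{eq:choice}, $d^{-\nu/6}\le\delta\le10\sqrt\gamma$ and $\lambda\le20$. Suppose that an algorithm uses $1\le J\le\nu\log d/(100\delta)$ rounds. Fix its seed and pad every round to $m$ measurements. Then $q=mJ\le d^{2-5\nu/6}\log d$, which is below $d(d+1)/2$ for large $d$. Take $K=d^{1-\nu/2}$.

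The matrix $\Sigma_{(j+1)m}$ is a function of $y_{\le jm}$. Hence \eqref{eq:step} gives $V_{(j+1)m}\le\lambda^4V_{jm}+b$. Summing the geometric series and using Property 3.4(a),
\[
\tE\cE_q\le C\,\frac b\delta\,e^{4\delta J}\le C\,\frac b\delta\,d^{\nu/25}.
\]
The three terms in \eqref{eq:b} are now at most $d^{-\nu/4}\sqrt{\log d}$, $d^{-\nu/12}$ and $d^{-\nu/6}\log^2d$. So $\tE\cE_q/K\to0$, and Property 3.4(c) shows that $P_1$ and $\tP$ are at total variation distance $o(1)$.

Let $\hat v$ be the output scaled to unit length, or any fixed unit vector if the output is zero. Under $P_0$, the number $\hat v^\top x$ is standard normal. Property 3.4(a) gives $\tE(\hat v^\top x)^2\le2eK$. By Markov's inequality,
\begin{equation}\label{eq:overlap}
P_1\bigl((\hat v^\top x)^2\ge\gamma d/48\bigr)\le\frac{CK}{\gamma d}+o(1)\le Cd^{-\nu/6}+o(1).
\end{equation}
This bound is uniform over the seed.

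On the event of Property 3.1, a successful ascent on $H_1$ requires
\[
\kappa+\frac\lambda d(\hat v^\top x)^2\ \ge\ \hat v^\top(A_1+3I)\hat v\ \ge\ \kappa\,\frac{1+7\gamma/6}{1+\gamma}\ \ge\ \kappa+\frac{5\gamma}{12}.
\]
Since $\lambda\le20$, this forces $(\hat v^\top x)^2\ge\gamma d/48$. By \eqref{eq:overlap}, the success probability is $o(1)$, although $H_1\in\cH_d$ with probability $1-o(1)$. A correct algorithm must therefore use $J>\nu\log d/(100\delta)\ge\nu\log d/(1000\sqrt\gamma)$ rounds. \qed

\end{document}
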